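\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\def\hP{\widehat{P}}
\def\hQ{\widehat{Q}}
\def\hV{\widehat{V}}
\def\hpi{\widehat{\pi}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eopt{\epsilon_{\mathrm{opt}}}

\begin{document}

\title{A Short Proof of Optimal Local Uniform OPE\\ in Time-Homogeneous Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
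This work gives a short, self-contained proof of the theorem of Yin and Wang on local uniform offline policy evaluation (OPE): in a time-homogeneous episodic MDP, $\tilde O(H^2/d_m\epsilon^2)$ episodes suffice, to leading order, for the plug-in estimator to evaluate all nearly empirically optimal policies at once. Here $H$ is the horizon and $d_m$ is the smallest average state-action occupancy of the logging policy. The proof applies Markov's inequality to a product of mean-one factors built from the true optimal value function. The resulting \emph{logarithmic potential} telescopes in the empirical MDP under every policy, and the ordinary simulation argument handles what is left. There is no absorbing MDP, no Bernstein inequality, no variance calculation and no self-bounding recursion. The constants are explicit, and the higher order term improves from $H^{2.5}S^{0.5}$ to $H^{1.5}S^{0.5}$.
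\end{abstract}

\section{Introduction}\label{sec:intro}

In offline reinforcement learning (offline RL), an agent must evaluate or choose policies for an unknown \emph{Markov Decision Process} (MDP) from episodes that another policy has already collected. The most direct method is to estimate the transition kernel by counting and then plan in the estimated model. The policy found in this way depends on the data, so a guarantee for each fixed policy does not certify it. \emph{Uniform offline policy evaluation} (uniform OPE), introduced by \citet{yin2021near}, asks instead for a bound on $\sup_{\pi\in\Pi}\|\hQ_1^\pi-Q_1^\pi\|_\infty$ over a whole class $\Pi$.

The main theorem of \citet[Theorem~4.1]{yinwang2021} treats stationary transitions and the local class $\Pi_l$ of policies whose empirical values are within $\eopt\le\sqrt{H/S}$ of the best. With $\iota=\log(HSA/\delta)$ and $n>cH\iota/d_m$ episodes, it states that with probability $1-\delta$,
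\begin{equation}\label{eqn:yw}
\sup_{\pi\in\Pi_l}\norm{\hQ_1^\pi-Q_1^\pi}_\infty\le C\left[\sqrt{\frac{H^2\iota}{nd_m}}+\frac{H^{2.5}S^{0.5}\iota}{nd_m}\right].
\end{equation}
Two difficulties shape their proof. First, one estimate $\hP$ is reused at every step, so the empirical values are not independent of it. They resolve this with a \emph{singleton absorbing MDP} for each state. Second, the sharp power of $H$ comes from Bernstein's inequality and the law of total variance, and the two refer to different value functions. Converting one variance into the other puts the unknown error on both sides of the bound. They solve this recursion and then run the argument a second time. This leads to our question:
\begin{center}
\emph{Can \eqref{eqn:yw} be proved without decoupling and without comparing variances?}
\end{center}
It can. The complete proof is Section~\ref{sec:potential} together with Appendix~\ref{app:conc}, and it quotes nothing beyond the Bellman equations and Markov's inequality.

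\subsection{Related works}\label{sec:related}

\textbf{Offline reinforcement learning.}
\citet{yin2021near} prove local uniform OPE with $\tilde O(H^3/d_m\epsilon^2)$ episodes for non-stationary transitions. For stationary transitions, the closest work besides \citet{yinwang2021} is \citet{ren2021nearly}. They also sum errors along the empirical MDP, and they control the total variance by a recursion over the powers $V^2,V^4,V^8,\ldots$ of the value function. In our scaling, their bound on the suboptimality of the empirical optimal policy is $\tilde O(H/\sqrt{nd_m}+HS/nd_m)$. Up to logarithms, its second term is smaller than ours when $S<H$, but it does not give \eqref{eqn:yw} for large $S$.

\textbf{Model-based approaches with minimax rates.}
In discounted MDPs, \citet{azar2013minimax} combine concentration at the fixed vector $V^\star$ with Bernstein's inequality and total variance. We follow them in using $V^\star$ as the reference. Absorbing MDPs are due to \citet{agarwal2020model} and are adapted to linear models by \citet{cui2020plug}. Higher order expansions appear in \citet{li2020breaking} and \citet{zhang2021bandits}. Recently, \citet{zurek2026bracketing} simplify the discounted analysis and make it sharp up to constants, still using absorbing MDPs and Bernstein-type inequalities.

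\textbf{Sources of our tools.}
Mean-one products of the form $\prod(1+\lambda Z_i)$ are the basis of confidence bounds by betting \citep{waudby2024betting}, and a similar use of the logarithm appears in \citet{catoni2012}. The union bound over subsets for total variation is as in \citet{weissman2003}. Rewriting rewards as optimality gaps is potential-based shaping \citep{ng1999shaping}, or the performance difference identity \citep{kakade2002}, and our last step is the simulation argument of \citet{kearns2002}. It is also known that the Bellman inequality controls the accumulated variance of a value function under \emph{every} policy; see \citet[Section~3]{chen2026modelfree}, who also dominate the accumulated error by a potential, and \citet[Lemma~9.4]{zurek2026sharpness}. Step~1 of our proof is a logarithmic counterpart of that fact. What we have not seen before is that the betting inequality telescopes directly under the \emph{empirical} kernel.

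\subsection{Our contribution}\label{sec:contri}

\textbf{A proof in two lemmas.}
Lemma~\ref{lem:conc} contains all the probability, and concerns only functions fixed before the data are drawn. Lemma~\ref{lem:det} is deterministic and bounds the error in one pass. Table~\ref{tab:compare} lists what is removed. The dependence between visits within an episode is handled exactly, with no conditioning on the visit counts.

\textbf{A stronger statement.}
Theorem~\ref{thm:main} implies \eqref{eqn:yw} with the same policy class and the same logarithm. It saves a factor $H$ in the higher order term and in the condition on $n$.

\textbf{The other uses of the absorbing MDP.}
The same argument recovers the upper bounds of \citet{yinwang2021} for offline learning (Corollary~\ref{cor:learn}), task-agnostic learning and linear MDPs with anchor points (Section~\ref{sec:further}).

\section{Problem setup}\label{sec:setup}

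\textbf{Episodic stationary MDPs.}
Let $M=(\mathcal S,\mathcal A,P,r,H,d_1)$ have $S$ states, $A$ actions, a time-invariant kernel $P$, a known reward $r(s,a)\in[0,1]$, horizon $H$ and initial distribution $d_1$. We write $P_{s,a}f=\sum_{s'}P(s'|s,a)f(s')$ and apply scalar functions to vectors entrywise. A policy $\pi=(\pi_1,\ldots,\pi_H)$ may be randomized. For any real reward sequence $c=(c_1,\ldots,c_H)$, put
\[
Q_h^\pi[c](s,a)=\E_\pi\Big[\sum_{t=h}^Hc_t(s_t,a_t)\,\Big|\,s_h=s,a_h=a\Big],\qquad
V_h^\pi[c](s)=\sum_a\pi_h(a|s)Q_h^\pi[c](s,a).
\]
Both are linear and monotone in $c$, and they vanish at $h=H+1$. We drop the bracket when $c_t=r$. The optimal values satisfy $V_t^\star(s)=\max_a\{r(s,a)+P_{s,a}V^\star_{t+1}\}\in[0,H]$, and $\pi^\star$ takes a maximizing action at every $(t,s)$. For any functions $\Phi_1,\ldots,\Phi_{H+1}$ on $\mathcal S$, the tower property shows that the reward $c_t(s,a)=P_{s,a}\Phi_{t+1}-\Phi_t(s)$ \emph{telescopes}:
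\begin{equation}\label{eqn:tel}
Q_h^\pi[c](s,a)=\E_\pi[\Phi_{H+1}(s_{H+1})\mid s_h=s,a_h=a]-\Phi_h(s).
\end{equation}

\textbf{Offline setting.}
The data are $n$ independent episodes of a logging policy $\mu$, each with $H$ observed transitions. The average occupancy is $d^\mu(s,a)=\frac1H\sum_{t=1}^H\P_\mu[s_t=s,a_t=a]$. A hat marks a quantity computed in the empirical MDP, where $P$ is replaced by the estimate $\hP$ of Section~\ref{sec:plugin}.

\begin{table}[t]
\centering\small
\caption{The two proofs of local uniform OPE.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & \citet{yinwang2021} & This paper\\
\midrule
Dependence of $\hV$ on $\hP$ & singleton absorbing MDPs & no decoupling needed\\
Sharp power of $H$ & Bernstein and total variance & one telescoping sum\\
Closing the bound & crude bound, recursion, second pass & one pass\\
Lemmas & nine, and five assisting lemmas & two\\
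Higher order term & $H^{2.5}S^{0.5}\iota/nd_m$ & $H^{1.5}S^{0.5}\iota/nd_m$\\
Condition on $n$ & $n>cH\iota/d_m$ & $n\ge16\iota/d_m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Local uniform convergence in offline RL}

\begin{definition}[The local policy class]\label{def:local}
Let $\hpi^\star$ be the empirical optimal policy, so that $\hV_h^{\hpi^\star}=\hV_h^\star$ for all $h$. For $\eopt\ge0$,
\[
\Pi_l:=\left\{\pi:\ \|\hV_h^\pi-\hV_h^{\hpi^\star}\|_\infty\le\eopt\ \text{ for all }h\in[H]\right\}.
\]
\end{definition}

\begin{assumption}[Coverage]\label{ass:cover}
$d_m:=\min_{s,a}d^\mu(s,a)>0$.
\end{assumption}

\citet{yinwang2021} word their assumption with a minimum over pairs of positive occupancy. Their proof (Appendix~B.7) applies it to every pair, which is Assumption~\ref{ass:cover}. This reading is forced, because the norm in \eqref{eqn:yw} ranges over every pair.\footnote{Take $H=2$, $\mathcal S=\{0,1\}$, $d_1$ uniform and $r(s,a)=s$. If an action that $\mu$ never takes leads surely to state $1$, then the plug-in error at that action is $1/2$ for every $n$ and every policy.} States that can never be entered may be deleted beforehand.

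\section{Optimal local uniform OPE via a logarithmic potential}\label{sec:main}

\subsection{The plug-in estimator}\label{sec:plugin}

Let $n_{s,a}$ count the observed transitions out of $(s,a)$, pooled over all episodes and steps, and let $n_{s',s,a}$ count those that end in $s'$. Set $\hP(s'|s,a)=n_{s',s,a}/n_{s,a}$, or $1/S$ if $n_{s,a}=0$. The estimator is $\hQ_h^\pi=r+\hP\hV_{h+1}^\pi$. Since $\hP$ is a transition kernel, \eqref{eqn:tel} holds in the empirical MDP too.

\subsection{Main results}

\begin{theorem}[Optimal local uniform OPE]\label{thm:main}
Suppose Assumption~\ref{ass:cover} holds. Let $\eopt\le\sqrt{H/S}$, $\delta\in(0,1]$ and $\iota=\log(HSA/\delta)$. If $n\ge16\iota/d_m$, then with probability at least $1-\delta$, for all $h\in[H]$,
\[
\sup_{\pi\in\Pi_l}\norm{\hQ_h^\pi-Q_h^\pi}_\infty\le7\sqrt{\frac{H^2\iota}{nd_m}}+23\,\frac{H^{1.5}S^{0.5}\iota}{nd_m}.
\]
\end{theorem}

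In particular, \eqref{eqn:yw} holds with $c=16$ and $C=23$. The first term dominates once $nd_m\gtrsim HS\iota$, whereas in \eqref{eqn:yw} this takes $nd_m\gtrsim H^3S\iota$. The guarantee for inexact planning comes from the same event.

\begin{corollary}[Optimal offline learning]\label{cor:learn}
Under the conditions of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every $\pi\in\Pi_l$ satisfies
\[
\norm{V_1^\star-V_1^\pi}_\infty\le\eopt+11\sqrt{\frac{H^2\iota}{nd_m}}+23\,\frac{H^{1.5}S^{0.5}\iota}{nd_m}.
\]
\end{corollary}

If $H=1$ or $S=1$, then $\hQ_h^\pi=Q_h^\pi$ and both statements are trivial. From now on $H,S\ge2$.

\subsection{The logarithmic potential for finite horizon MDPs}\label{sec:potential}

For $\theta\in(0,1/2]$, rescale the true optimal values to
\[
X_t^\pm:=\pm\,\theta\left(V_t^\star/H-1\right)\in[-\theta,\theta]^{S},\qquad t=1,\ldots,H+1.
\]
These vectors do not depend on the data. We need only two properties of $\hP$: for all $(s,a)$,
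\begin{align}
\hP_{s,a}\log(1+X^\pm_{t+1})&\le\log(1+P_{s,a}X^\pm_{t+1})+\theta^2/H\quad\text{for all $t\in[H]$ and both signs},\tag{A}\label{eqn:A}\\
\hP(B|s,a)-P(B|s,a)&\le\tau\quad\text{for all $B\subseteq\mathcal S$}.\tag{B}\label{eqn:B}
\end{align}
Property \eqref{eqn:A} says that Jensen's inequality nearly survives when $P$ is replaced by $\hP$ on one side. Property \eqref{eqn:B} says that each row of $\hP$ is within $\tau$ of the truth in total variation.

\begin{lemma}\label{lem:conc}
If $n\ge16\iota/d_m$, then with probability at least $1-\delta$, \eqref{eqn:A} and \eqref{eqn:B} hold with
\[
\theta=2\sqrt{\iota/(nd_m)}\le1/2,\qquad\tau=\theta\sqrt{2S/H}.
\]
\end{lemma}

This is Markov's inequality and a union bound; the proof is in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:det}
Let $\hP$ be any kernel that satisfies \eqref{eqn:A} and \eqref{eqn:B} for some $\theta\in(0,1/2]$ and $\tau\ge0$, and put $\rho=\eopt+4H\theta$. Then for all $\pi\in\Pi_l$ and $h\in[H]$,
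\[
\norm{\hQ_h^\pi-Q_h^\pi}_\infty\le2H\theta+H\tau\rho,\qquad\norm{V_h^\star-V_h^\pi}_\infty\le\rho+H\tau\rho.
\]
\end{lemma}

\begin{proof}
Define the \emph{gap} and the \emph{noise} by
\[
\Delta_t(s,a)=V_t^\star(s)-r(s,a)-P_{s,a}V^\star_{t+1}\ge0,\qquad\xi_t(s,a)=(\hP_{s,a}-P_{s,a})V^\star_{t+1}.
\]
Then $r=(V_t^\star-PV_{t+1}^\star)-\Delta_t=(V_t^\star-\hP V_{t+1}^\star)-\Delta_t+\xi_t$, where $V^\star_t$ is read as a function of $(s,a)$ that ignores $a$. Applying \eqref{eqn:tel} in each MDP gives, for every policy,
\begin{equation}\label{eqn:shape}
Q_h^\pi=V_h^\star-Q_h^\pi[\Delta],\qquad\hQ_h^\pi=V_h^\star-\hQ_h^\pi[\Delta]+\hQ_h^\pi[\xi].
\end{equation}
Averaging over $a\sim\pi_h(\cdot|s)$ gives the same identities for $V_h^\pi$ and $\hV_h^\pi$.

\textbf{Step 1: the noise telescopes under every policy.}
Let $g(x)=x-\log(1+x)$. Since $g(0)=0$ and $g'(x)=x/(1+x)$, the function $g$ grows as $x$ moves away from $0$, and $0\le g(x)\le x^2$ for $|x|\le1/2$. Fix a sign and write $X=X^\pm$. Rewards are nonnegative, so $P_{s,a}V_{t+1}^\star\le V_t^\star(s)\le H$ for every action $a$. Hence $X_t(s)$ lies between $P_{s,a}X_{t+1}$ and $0$, and $g(X_t(s))\le g(P_{s,a}X_{t+1})$. Substituting $\log(1+x)=x-g(x)$ on both sides of \eqref{eqn:A} therefore gives
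\begin{equation}\label{eqn:key}
\pm\frac\theta H\,\xi_t(s,a)=(\hP_{s,a}-P_{s,a})X_{t+1}\le\hP_{s,a}\,g(X_{t+1})-g(X_t(s))+\frac{\theta^2}H.
\end{equation}
Apply \eqref{eqn:tel} in the empirical MDP with the potential $\Phi_t=g(X_t)\in[0,\theta^2]$. The right side of \eqref{eqn:key}, viewed as a reward, has value at most $\theta^2+H\cdot\theta^2/H=2\theta^2$. Using both signs,
\begin{equation}\label{eqn:noise}
\norm{\hQ_h^\pi[\xi]}_\infty\le2H\theta\qquad\text{for every policy $\pi$ and every $h$.}
\end{equation}

\textbf{Step 2: local policies collect small gaps.}
The policy $\pi^\star$ takes only actions with zero gap, so $\hV_h^{\pi^\star}[\Delta]=0$. By \eqref{eqn:shape} and \eqref{eqn:noise}, $\hV_h^{\pi^\star}\ge V_h^\star-2H\theta$. Any $\pi\in\Pi_l$ has $\hV_h^\pi\ge\hV_h^{\pi^\star}-\eopt$, and so
\[
0\le\hV_h^\pi[\Delta]=V_h^\star-\hV_h^\pi+\hV_h^\pi[\xi]\le\eopt+4H\theta=\rho\qquad\text{for every $h$.}
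\]

\textbf{Step 3: simulate the gaps.}
By the Bellman equations for the reward $\Delta$,
\[
\hQ_h^\pi[\Delta]-Q_h^\pi[\Delta]=(\hP-P)\hV_{h+1}^\pi[\Delta]+P\big(\hV_{h+1}^\pi[\Delta]-V_{h+1}^\pi[\Delta]\big).
\]
Property \eqref{eqn:B} gives $\|(\hP-P)v\|_\infty\le\tau\rho$ for all $v\in[0,\rho]^S$ at once. By Step~2 this covers the first term. Each time step thus adds at most $\tau\rho$, and
\begin{equation}\label{eqn:sim}
\norm{\hQ_h^\pi[\Delta]-Q_h^\pi[\Delta]}_\infty\le H\tau\rho.
\end{equation}
The first claim follows by subtracting the identities in \eqref{eqn:shape} and using \eqref{eqn:noise} and \eqref{eqn:sim}. For the second, $0\le V_h^\star-V_h^\pi=V_h^\pi[\Delta]\le\hV_h^\pi[\Delta]+H\tau\rho\le\rho+H\tau\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:learn}]
Take $\theta$ and $\tau$ from Lemma~\ref{lem:conc}. Since $\eopt\le\sqrt{H/S}$,
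\[
H\tau\rho=\theta\sqrt{2HS}\,(\eopt+4H\theta)\le\sqrt2\,H\theta+4\sqrt2\,H^{1.5}S^{0.5}\theta^2.
\]
Insert this and $\theta=2\sqrt{\iota/(nd_m)}$ into Lemma~\ref{lem:det}. The resulting constants are $4+2\sqrt2<7$, $8+2\sqrt2<11$ and $16\sqrt2<23$.
\end{proof}

\begin{remark}
The quantity $\hP_{s,a}\,g(X_{t+1})-g(P_{s,a}X_{t+1})$ plays the part of the variance in Bernstein's inequality. Its first term is already an expectation under $\hP$, the kernel along which the errors are summed. A variance under $P$ would first have to be transferred to $\hP$, and that transfer is what starts the recursion of \citet{ren2021nearly}.
\end{remark}

\section{Further discussion: task-agnostic learning and anchor representations}\label{sec:further}

\textbf{Offline task-agnostic learning.}
Given $K$ fixed reward functions and one dataset, apply Corollary~\ref{cor:learn} to each with failure probability $\delta/K$ and $\eopt=0$. All $K$ empirical optimal policies then obey its bound with $\iota+\log K$ in place of $\iota$, provided $n\ge16(\iota+\log K)/d_m$. This implies Theorem~5.3 of \citet{yinwang2021}.

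\textbf{Linear MDPs with anchor points.}
In this model \citep{yang2019sample,cui2020plug}, every row is a mixture $P_{s,a}=\sum_{k=1}^K\lambda_k^{s,a}P_k$ of $K$ anchor rows, with known convex weights. One draws $N$ independent samples from each $P_k$, forms their empirical distribution $\hP_k$, and sets $\hP_{s,a}=\sum_k\lambda_k^{s,a}\hP_k$. The action set may be infinite, as long as the maxima in the Bellman equations are attained.

\begin{theorem}[Anchor representations]\label{thm:anchor}
Let $\ell=\log((2H+1)K/\delta)$ and $N\ge4H\ell$. With probability at least $1-\delta$,
\[
\norm{Q_1^\star-Q_1^{\hpi^\star}}_\infty\le4\sqrt{\frac{H^3\ell}N}\left(1+H\sqrt{\frac{2(S+\ell)}N}\right).
\]
\end{theorem}

When $N\gtrsim H^2S\log(KH/\delta)$, the last factor is bounded by a constant, which gives Theorem~6.2 of \citet{yinwang2021}. The proof, in Appendix~\ref{app:anchor}, only has to check that \eqref{eqn:A} and \eqref{eqn:B} pass to mixtures.

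\section{Conclusion and Future Works}

Optimal local uniform OPE follows from an approximate Jensen inequality at the true optimal values and a total variation bound. The first controls the noise under every policy. The second is applied only to optimality gaps, which are small on the local class. We close with two directions.

\textbf{The higher order term.}
The factor $\sqrt S$ enters only through \eqref{eqn:B} in Step~3. Our argument does not remove it, even for $\eopt=0$, so it does not settle the question of a state-free higher order term raised by \citet{yinwang2021} and \citet{ren2021nearly}.

\textbf{Other estimators.}
Lemma~\ref{lem:det} does not use how $\hP$ was built. It would be useful to know which model estimators satisfy a version of \eqref{eqn:A} under more general function approximation.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{agarwal2020model}
Alekh Agarwal, Sham Kakade, and Lin~F. Yang.
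Model-based reinforcement learning with a generative model is minimax optimal.
In \emph{Conference on Learning Theory}, 2020.

\bibitem[Azar et~al.(2013)]{azar2013minimax}
Mohammad~Gheshlaghi Azar, R\'emi Munos, and Hilbert~J. Kappen.
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
\emph{Machine Learning}, 91:325--349, 2013.

\bibitem[Catoni(2012)]{catoni2012}
Olivier Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

\bibitem[Chen et~al.(2026)]{chen2026modelfree}
Zijun Chen, Chenyu Lu, and Zihan Zhang.
Optimal model-free sample complexity for time-homogeneous MDPs.
\emph{arXiv:2612.20059}, 2026.

\bibitem[Cui and Yang(2020)]{cui2020plug}
Qiwen Cui and Lin~F. Yang.
Is plug-in solver sample-efficient for feature-based reinforcement learning?
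In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Sham Kakade and John Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Kearns and Singh(2002)]{kearns2002}
Michael Kearns and Satinder Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Li et~al.(2020)]{li2020breaking}
Gen Li, Yuting Wei, Yuejie Chi, Yuantao Gu, and Yuxin Chen.
Breaking the sample size barrier in model-based reinforcement learning with a generative model.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Ng et~al.(1999)]{ng1999shaping}
Andrew~Y. Ng, Daishi Harada, and Stuart Russell.
Policy invariance under reward transformations: theory and application to reward shaping.
In \emph{International Conference on Machine Learning}, 1999.

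\bibitem[Ren et~al.(2021)]{ren2021nearly}
Tongzheng Ren, Jialian Li, Bo~Dai, Simon~S. Du, and Sujay Sanghavi.
Nearly horizon-free offline reinforcement learning.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2103.14077.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024betting}
Ian Waudby-Smith and Aaditya Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

\bibitem[Weissman et~al.(2003)]{weissman2003}
Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verd\'u, and Marcelo~J. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Labs, 2003.

\bibitem[Yang and Wang(2019)]{yang2019sample}
Lin~F. Yang and Mengdi Wang.
Sample-optimal parametric Q-learning using linearly additive features.
In \emph{International Conference on Machine Learning}, 2019.

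\bibitem[Yin and Wang(2021)]{yinwang2021}
Ming Yin and Yu-Xiang Wang.
Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings.
In \emph{Advances in Neural Information Processing Systems}, 2021. Numbering follows arXiv:2105.06029.

\bibitem[Yin et~al.(2021)]{yin2021near}
Ming Yin, Yu~Bai, and Yu-Xiang Wang.
Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2021. arXiv:2007.03760.

\bibitem[Zhang et~al.(2021)]{zhang2021bandits}
Zihan Zhang, Xiangyang Ji, and Simon~S. Du.
Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon.
In \emph{Conference on Learning Theory}, 2021. arXiv:2009.13503.

\bibitem[Zurek and Chen(2026a)]{zurek2026bracketing}
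Matthew Zurek and Yudong Chen.
Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL.
\emph{arXiv:2611.19566}, 2026.

\bibitem[Zurek and Chen(2026b)]{zurek2026sharpness}
Matthew Zurek and Yudong Chen.
Optimal model-free learning in average-reward MDPs via Bellman sharpness.
\emph{arXiv:2612.02786}, 2026.

\end{thebibliography}

\appendix
\clearpage
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proof of the concentration lemma (Lemma~\ref{lem:conc})}\label{app:conc}

\begin{proof}
Fix $(s,a)$ and a non-random $f:\mathcal S\to(0,\infty)$. Go through the $nH$ observed transitions in order, episode by episode. Give a transition the factor $f(s')/P_{s,a}f$ if it goes from $(s,a)$ to $s'$, and the factor $1$ if it starts from another pair. Given everything observed before its next state is drawn, each factor has mean one. So the product of all factors has mean one, and Markov's inequality gives
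\begin{equation}\label{eqn:markov}
\P\left[n_{s,a}\big(\hP_{s,a}\log f-\log P_{s,a}f\big)>L\right]\le e^{-L}\qquad\text{for every }L>0.
\end{equation}

\textbf{The counts.}
Let $Y_i\in[0,1]$ be the fraction of episode $i$ spent at $(s,a)$. The $Y_i$ are independent with mean at least $d_m$, and $n_{s,a}=H\sum_iY_i$. By convexity, $e^{-y}\le1-5y/8$ on $[0,1]$. Markov's inequality for $e^{-\sum_iY_i}$ then gives
\[
\P\left[n_{s,a}<nHd_m/2\right]\le e^{nd_m/2}(1-5d_m/8)^n\le e^{-nd_m/8}\le e^{-2\iota}.
\]

\textbf{The union bound.}
For every $(s,a)$, exclude this event, and exclude the event in \eqref{eqn:markov} for
\begin{itemize}
\item the $2H$ functions $f=1+X_{t+1}^\pm$, with $L=2\iota$;
\item the $2^S$ functions $f=1+\tau\mathbf 1_B$, $B\subseteq\mathcal S$, with $L=2S\iota$.
\end{itemize}
Since $H,S\ge2$, we have $e^\iota\ge4$ and $2^Se^{-2S\iota}\le e^{-S\iota}\le e^{-2\iota}$. The total probability excluded is at most $SA(2H+2)e^{-2\iota}\le4\delta e^{-\iota}\le\delta$.

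On the remaining event, $n_{s,a}\ge nHd_m/2=2H\iota/\theta^2$. For the first family, $L/n_{s,a}\le\theta^2/H$, which gives \eqref{eqn:A}. For the second, $L/n_{s,a}\le S\theta^2/H=\tau^2/2$. Since $x-x^2/2\le\log(1+x)\le x$ for all $x\ge0$,
\[
\tau\hP(B|s,a)-\frac{\tau^2}2\le\hP(B|s,a)\log(1+\tau)\le\log\big(1+\tau P(B|s,a)\big)+\frac{\tau^2}2\le\tau P(B|s,a)+\frac{\tau^2}2.
\]
Dividing by $\tau$ gives \eqref{eqn:B}.
\end{proof}

\section{Proof for anchor representations (Theorem~\ref{thm:anchor})}\label{app:anchor}

\begin{proof}
Take $\theta=\sqrt{H\ell/N}\le1/2$ and $\tau=\sqrt{2(S+\ell)/N}$. Inequality \eqref{eqn:markov} holds at each anchor with $N$ in place of $n_{s,a}$. Apply it to the same two families as in Appendix~\ref{app:conc}, now with $L=\ell$ and $L=S+\ell$. The total failure probability is at most $K(2H+2^Se^{-S})e^{-\ell}\le\delta$. Since $\ell/N=\theta^2/H$ and $(S+\ell)/N=\tau^2/2$, the same calculation gives \eqref{eqn:A} and \eqref{eqn:B} for every pair $(P_k,\hP_k)$.

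Property \eqref{eqn:B} passes to mixtures by linearity. Property \eqref{eqn:A} passes by concavity: for $f=1+X^\pm_{t+1}$,
\[
\hP_{s,a}\log f=\sum_k\lambda_k^{s,a}\hP_k\log f\le\sum_k\lambda_k^{s,a}\log P_kf+\frac{\theta^2}H\le\log P_{s,a}f+\frac{\theta^2}H.
\]
Lemma~\ref{lem:det} with $\eopt=0$ now gives $\|V_2^\star-V_2^{\hpi^\star}\|_\infty\le4H\theta(1+H\tau)$. The claim follows from $Q_1^\star-Q_1^{\hpi^\star}=P(V_2^\star-V_2^{\hpi^\star})$.
\end{proof}

\end{document}
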